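# Regular geometric mixed constraints that admit no localization

Claude

*Autonomous unpublished manuscript*

**Abstract:** *For a mixed constraint $R(x,u,t)\in C$ with $C$ closed, Arutyunov, Karamzin, Pereira and Silva pass from weak to strong regularity by cutting the feasible controls with a small ball. This requires a properness assumption. We ask whether a cut of some other shape would work for every closed set, and show that it would not. When the state and the control both have dimension at least two, we construct a constraint which is regular everywhere, even for the convexified normal cone, and whose feasible sets are nondegenerate continua. Its feasible map has no continuous compact-valued submap other than itself over any open set of states. The set $C$ is tangent to a field of planes over the state space which is Hölder with every exponent below one, whereas a Lipschitz field makes localization possible. In the same dimensions, the absence of submaps is Baire typical among 1-Lipschitz continuum-valued maps. At a fixed time, we also find the ranks and coranks of $\partial R/\partial u$ that guarantee localization, and the sets $C$ for which regularity always implies properness.*

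**Key words:** *Optimal Control, Mixed Constraints, Regularity, Aubin Property, Lipschitz Localization*

## 1. Problem statement and basic definitions

The optimal control problem studied in [1] is

$$\varphi(p)+\int_{t_1}^{t_2}f_0(x,u,t)\,dt\to\min,\qquad \dot x=f(x,u,t),\quad R(x,u,t)\in C,\quad p\in K. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $p=(x(t_1),x(t_2))$, the sets $C\subset\mathbb R^r$ and $K$ are closed, and $R$ is continuously differentiable in $(x,u)$. We work at a fixed time and omit $t$. The *feasible map* of the constraint is

$$U(x)=\{u:\ R(x,u)\in C\}.$$

We write $N_C$ for the limiting normal cone, $R_u$ for $\partial R/\partial u$, and $*$ for transposition. The Hausdorff distance is $d_H$, and $\mathcal K$ is the complete space of continua (nonempty compact connected sets) in $\mathbb R^m$. Smooth means $C^\infty$. The first two definitions come from [1].

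**Definition 1** A point $u\in U(x)$ is *regular* if $N_C(R(x,u))\cap\ker R_u^*(x,u)=\{0\}$. Its *modulus of surjection* is the infimum of $|R_u^*y|$ over unit vectors $y\in N_C(R(x,u))$.

A process $(x^*,u^*)$ is weakly regular if this modulus is essentially bounded away from zero at the points $u^*(t)$. Strong regularity requires such a bound at all feasible controls over $x^*(t)$.

**Definition 2** A point $u_0\in U(x)$ is *proper* if there are $\alpha,\gamma>0$ such that

$$|R_u^*(x,u)y+\mu e|\ge\gamma\sqrt{|y|^2+\mu^2},\qquad e=\frac{u-u_0}{|u-u_0|}, \tag{2}$$

for all $u\in U(x)$ with $|u-u_0|<\alpha$, all $y\in N_C(R(x,u))$ and all $\mu\ge0$. At $u=u_0$ the terms with $\mu$ are omitted.

Inequality (2) says that the system stays uniformly regular when the constraint $|u-u_0|\le\delta$ is added, for any $\delta\in(0,\alpha)$. This is how weak regularity is reduced to strong regularity in [1], where Condition P) postulates the necessary properness. We ask what can be achieved if the ball is replaced by an arbitrary set, which may depend on $x$.

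**Definition 3** A *submap* of $U$ on an open set $O$ is a map $G$ with nonempty compact values $G(x)\subset U(x)$, $x\in O$. Its continuity and Lipschitz continuity refer to $d_H$.

A point $(x_0,u_0)\in\operatorname{gph}U$ is *localizable* if, for every $\delta>0$, there is a Lipschitz submap near $x_0$ whose values lie in the ball $|u-u_0|\le\delta$ and whose graph coincides with $\operatorname{gph}U$ near $(x_0,u_0)$.

The map $U$ is *irreducible* if every continuous submap on any open set coincides with $U$ on that set.

Recall that $U$ has the Aubin property at $(x_0,u_0)$ if, for some $L$, we have $\operatorname{dist}(u,U(x'))\le L|x-x'|$ for all $(x,u)\in\operatorname{gph}U$ near $(x_0,u_0)$ and all $x'$ near $x_0$. We use three standard facts about maps with closed graph, [2, Chapters 6 and 9].

- **(F1)** The Aubin property holds at a point exactly when that point is regular for the system $(x,u)\in\operatorname{gph}U$. This is Mordukhovich's criterion.
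- **(F2)** The feasible map of any system has the Aubin property at each regular point.
- **(F3)** A map which is bounded near $x_0$, nonempty at $x_0$, and has the Aubin property at all points over $x_0$ is Lipschitz near $x_0$.

Thus a bounded subsystem which is feasible and regular at all points over $x_0$ gives a Lipschitz submap near $x_0$, and conversely. In particular, proper points are localizable.

## 2. Main Results

Let $\mathcal H$ be the space of bounded fields $A:\mathbb R^{n+m}\to\mathbb R^{m\times n}$ which are Hölder with every exponent $\beta\in(0,1)$. The Hölder norms make it a Fréchet space.

**Theorem 1 (Irreducible regular constraint)** *Let $n,m\ge2$ and $\varepsilon\in(0,1)$, and let $I\subset\mathbb R^m$ be a segment of length $2$. There exist a continuous irreducible map $U:\mathbb R^n\to\mathcal K$ and a field $A\in\mathcal H$ such that $d_H(U(x),I)<\varepsilon$ and $|A|<\varepsilon$ everywhere, and*

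$$\xi+A^*(x,u)\zeta=0\qquad\forall\,(x,u)\in\operatorname{gph}U,\quad\forall\,(\xi,\zeta)\in N_{\operatorname{gph}U}(x,u). \tag{3}$$

Take $R=(x,u)$ and $C=\operatorname{gph}U$. Since (3) is linear in $(\xi,\zeta)$, every feasible point is regular, even if $N_C$ is replaced by its closed convex hull. Yet no point is localizable, because all values of $U$ have positive diameter.

**Corollary 1** *There is a problem (1), with $n=m=2$ and $r=4$, whose optimal process is weakly regular but is not strongly regular for any subsystem of the constraint for which it is feasible.*

*Proof.* Take $U$ from Theorem 1, $u^*\in U(0)$, and $0<2\delta<\operatorname{diam}U(0)$. Let $R=(x,u)$ and $C=\operatorname{gph}U\cap\{|u-u^*|\le\delta\}$. Minimize $\int|u-u^*|^2dt$ subject to $\dot x=u-u^*$ and $x(t_1)=0$. The process $(0,u^*)$ is optimal and weakly regular. By (F2) and (F3), a strongly regular subsystem would give a Lipschitz submap of $U$ near $0$, different from $U$. ∎

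The proof of Theorem 1 uses three lemmas. The first gives an obstruction to submaps which survives small perturbations.

Let $B\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be open balls, and let $D'$ be the closed ball concentric with $D$ of half the radius. A *trap* for $(U,B,D)$ consists of a path $x:[0,1]\to B$ and relatively open sets $W_0,W_1\subset[0,1]\times\mathbb R^m$ such that

$$\operatorname{gph}(U\circ x)\subset W_0\cup W_1,\qquad W_0\cap W_1\subset[0,1]\times D,\qquad \{i\}\times U(x(i))\subset W_i\quad(i=0,1). \tag{4}$$

Let $\mathcal O(B,D)$ be the set of continuous maps $U:\mathbb R^n\to\mathcal K$ which either have a trap or satisfy $U(x)\cap D'=\emptyset$ for some $x\in B$.

**Lemma 1** *Each $\mathcal O(B,D)$ is open for locally uniform convergence. A map which lies in $\mathcal O(B,D)$ for all balls with rational centers and radii is irreducible.*

*Proof.* Openness follows from compactness. Let $G$ be a continuous submap, and suppose $u\in U(x_0)\setminus G(x_0)$. Choose a rational $D$ with $u\in\operatorname{int}D'$ and $\overline D\cap G(x_0)=\emptyset$. On a small rational ball $B\ni x_0$, all values of $U$ meet $D'$ and all values of $G$ miss $D$. So there is a trap.

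Consider the set of $\lambda$ for which $\{\lambda\}\times G(x(\lambda))$ lies in $W_0$, and the set of $\lambda$ for which it meets $W_1$. Both are open. By (4), they are disjoint, they cover $[0,1]$, and they contain $0$ and $1$ respectively. This is impossible. ∎

Call a continuous matrix field $A$ on $\operatorname{gph}U$ *tangent* to $U$ if, at each point of the graph,

$$\operatorname{dist}\big(u+A(x,u)(x'-x),\,U(x')\big)=o(|x'-x|)\quad\text{as }x'\to x. \tag{5}$$

This implies (3) for Fréchet normals, and then for limiting normals by continuity.

Call a ball a *chart* for $(U,A)$ if on it $U(x)=\Gamma(x,[-1,1])$, where $\Gamma$ is smooth, each $\Gamma(x,\cdot)$ is an embedding, and $A(x,\Gamma(x,y))$ is smooth.

The second lemma opens a segment into one period of a very flat sine curve. This arc then slides along the curve while $x$ follows a spiral. The spiral can be arbitrarily long, so the sliding can be arbitrarily slow.

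**Lemma 2** *Let $B\subset\mathbb R^n$ be a ball, $n\ge2$, and let $I_0=[-1,1]\times\{0\}$. There are smooth functions $\tau=\tau_j$ and $h=h_j\ge0$ on $\mathbb R^n$, $j=1,2,\dots$, such that the maps*

$$S_j(x)=\{(\sin s,\ h(x)s):\ \tau(x)\le s\le\tau(x)+2\pi\}$$

*have tangent fields $a_j$, and the following hold.*

1. *$S_j\to I_0$ uniformly, and the Lipschitz constant of $S_j$ tends to $0$.*
2. *$a_j\to0$ uniformly, and for each $\beta<1$ the $\beta$-Hölder constants of the $a_j$ are bounded.*
3. *$h_j$ and $a_j$ vanish for $x$ outside a compact subset of $B$ independent of $j$.*
4. *Every ball contains a chart for $(S_j,a_j)$.*
5. *Along some path in $B$, the function $h$ is a positive constant and $\tau$ increases from $2\pi$ to $6\pi$.*

*Proof.* After a similarity, $B$ is the ball of radius $20$ about the origin. Let $(\varrho,\vartheta)$ be polar coordinates in the $(x_1,x_2)$-plane. The constants $c,c_\beta$ below do not depend on $j$.

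*Construction.* Fix the following smooth functions, of which $g_1,g_2,g_3,\chi$ take values in $[0,1]$.

- The functions $\psi$ and $g_1$ are $2\pi$-periodic, with $\psi(s)=s$ on $[-2,2]$, $g_1(0)=1$, and $g_1=0$ on $[1,2\pi-1]$.
- The functions $g_2,g_3$ have compact support in $B\setminus\{\varrho=0\}$. We require $g_2=1$ on the annulus $2\pi\le\varrho\le6\pi$ of the $(x_1,x_2)$-plane, and $g_3=1$ near $\operatorname{supp}g_2$.
- The function $\chi$ vanishes near $0$ and equals $1$ on $[1/2,1]$.
- The function $\phi$ is strictly increasing, fixes the multiples of $\pi/2$, and satisfies $\phi(s+\pi)=\phi(s)+\pi$. Near each zero $s_*$ of the cosine, $\phi(s)=s_*+\operatorname{sign}(s-s_*)e^{-1/|s-s_*|}$. Hence $\phi'\le c_\beta|\cos\phi|^\beta$.

Put

$$\tau_0=g_3\cdot\big(\varrho-j^{-1}\psi(j\varrho-\vartheta)\big),\qquad \tau=\phi(\tau_0),\qquad g=g_1(j\varrho-\vartheta)\,g_2,\qquad v=\chi(g)\nabla\tau.$$

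Let $h=\exp\big(-j-(g-\tfrac12)^{-1}\big)$ where $g>\frac12$, and $h=0$ elsewhere.

The functions $\tau_0$ are uniformly bounded and uniformly Lipschitz. Where $g>0$, the function $\tau_0$ locally equals $\vartheta/j$ plus a constant, so its first two derivatives are $O(1/j)$. Also $\nabla g=O(j)$ and $\nabla^2g=O(j^2)$. Consequently $\tau$ and $v$ are bounded and Lipschitz uniformly in $j$, we have $v=\nabla\tau$ on $\operatorname{supp}h$, and

$$|v|\le c/j,\qquad |v|\le c_\beta|\cos\tau|^\beta,\qquad \|h\|_{C^2}\to0,\qquad|\nabla h|\le c_\beta h^\beta. \tag{6}$$

Property 5 holds on the plane spiral $\vartheta=j\varrho$, $2\pi\le\varrho\le6\pi$, where $g=1$ and $\tau_0=\varrho$.

For property 1, note that $d_H(S_j(x),I_0)\le c\,h(x)$. On a segment where $h>0$, the Lipschitz constant of $S_j$ is at most $c\sup(|v|+|\nabla h|)$. If $h$ vanishes at some point of a segment, comparing both ends with that point gives the same bound.

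*The field.* Let

$$Q(w,z)=\frac{2wz}{w^2+z^2},\qquad P(Y,z)=\frac{2Yz}{Y+z^2}\quad(Y\ge0),$$

both equal to $0$ at the origin. Set $\kappa=Q(\cos s,\cos\tau)\,v$. At the point $(x,\sin s,h(x)s)$, let $a_j$ be the matrix with rows

$$\kappa\cos s=P(\cos^2s,\cos\tau)\,v,\qquad h\kappa+s\nabla h.$$

If $h(x)>0$, the point determines $s$. For $s$ interior to its interval, (5) follows by taking $s'=s+\kappa(x'-x)$. At the two ends $\kappa=\nabla\tau$, and we take $s'=s+\tau(x')-\tau(x)$.

If $h(x)=0$, then $\nabla h(x)=0$ and the second row vanishes. The first row depends on $s$ only through $\sin s$, and it vanishes at the ends of $I_0$. Since $d_H(S_j(x'),I_0)=o(|x'-x|)$, the field is again well defined and satisfies (5).

Property 3 is clear. The field is smooth in the parameter $s$ where $h>0$, and in the parameter $y=\sin s$ where $h$ vanishes locally, provided that $v\ne0$ (so $\cos\tau\ne0$) or $v$ vanishes locally. These alternatives cover a dense open set of $x$, which gives property 4.

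*Hölder estimates.* By (6), $a_j\to0$ uniformly. Take two points of the graph at distance $d\le1$, with parameters $(x,s)$ and $(x',s')$. Write $h=h(x)$ and $\omega=|\cos\tau(x)|$. Then

$$|x-x'|\le d,\qquad|\cos^2s-\cos^2s'|\le2d,\qquad h|s-s'|\le cd.$$

If $\omega=0$, then $v(x)=0$, and the terms containing $v(x)$ below are absent.

We have $|P|\le2|z|$, $|P_z|\le2$ and $|P_Y|\le2/|z|$. So the first row changes by at most

$$cd+c|v(x)|\min(\omega,d/\omega)\le cd+c_\beta\,\omega^\beta\omega^{1-\beta}(d/\omega)^\beta\le c_\beta d^\beta.$$

The function $Q$ is a Lipschitz function of the direction of its argument. It therefore changes by at most $c\min\{1,(|s-s'|+d)/\omega\}$, and $h\kappa$ changes by at most

$$cd+c\,h|v(x)|\,\omega^{-\beta}(|s-s'|+d)^\beta\le c_\beta d^\beta.$$

Finally, since $s$ and $s'$ are bounded, $s\nabla h$ changes by at most $cd+c_\beta h^\beta|s-s'|\le c_\beta d^\beta$. This proves property 2, including the continuity of $a_j$. ∎

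We now insert this model into a given map. Let $U:\mathbb R^n\to\mathcal K$ be continuous. Suppose that near $x_0\in B$ we have $U(x)=\Gamma(x,[-1,1])$ for a smooth family of embeddings, and that $\Gamma(x_0,y_0)\in D$. Since $m\ge2$, the arc $\Gamma(x_0,\cdot)$ has a smooth unit normal field $\nu$. Put

$$\Psi(x,y,z)=\Gamma(x,y)+z\nu(y).$$

Choose a ball $B'\subset B$ about $x_0$ and $z_0>0$, both so small that $(x,y,z)\mapsto(x,\Psi)$ embeds $\overline{B'}\times[-1,1]\times[-z_0,z_0]$ and that $\Psi(x,y_0,z)\in D$ on this set. Apply Lemma 2 to $B'$, and for large $j$ define

$$U_j(x)=\Psi(x,S_j(x))\ \text{ for }x\in B',\qquad U_j(x)=U(x)\ \text{ otherwise}. \tag{7}$$

**Lemma 3** *The maps $U_j$ belong to $\mathcal O(B,D)$ and converge to $U$ uniformly.*

*Proof.* Continuity and convergence follow from properties 1 and 3. Let $x(\lambda)$ be the path from property 5, and let $h_0$ be the value of $h$ on it. Choose $s_0\in[4\pi,6\pi]$ with $\sin s_0=y_0$. Let $W_0$ and $W_1$ consist of the points

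$$\big(\lambda,\ \Psi(x(\lambda),\sin s,h_0s)\big)$$

with $s\in[2\pi,s_0]$ and $s\in[s_0,8\pi]$ respectively. Since $h_0>0$, these compact sets meet only where $s=s_0$. They satisfy (4), and so do their sufficiently small open neighborhoods. ∎

*Proof of Theorem 1.* We first record an extension property.

**(H)** Suppose that matrix fields, defined on subsets of $\mathbb R^{n+m}$, tend to $0$ uniformly and have $\beta$-Hölder constants at most $c_\beta$ for every $\beta<1$. Then they have extensions which tend to $0$ in $\mathcal H$.

Indeed, extend each entry by McShane's formula with the concave modulus $d\mapsto\inf_\beta c_\beta d^\beta$, and truncate it to keep its supremum. Interpolation between the supremum norm and a higher Hölder norm gives the convergence.

Call a pair $(U,A)$ *admissible* if $U:\mathbb R^n\to\mathcal K$ is bounded and continuous, $A\in\mathcal H$ is tangent to $U$, and every ball contains a chart. The pair $(I,0)$ is admissible. Let $\mathcal X$ be the closure of the admissible pairs, for uniform convergence of $U$ and convergence of $A$ in $\mathcal H$. It is completely metrizable.

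Relation (3) holds throughout $\mathcal X$. To see this, let $w$ be a proximal normal at a point $b$ of a limit graph, scaled so that $b$ is the unique nearest point to $b+w$. Nearest points $b_i$ in the approximating graphs converge to $b$, and $b+w-b_i$ is normal at $b_i$. So (3) passes to $w$, and then to all limiting normals.

We claim that the condition $U\in\mathcal O(B,D)$ is dense in $\mathcal X$. It suffices to approximate an admissible pair for which $U(x)$ meets $D'$ for all $x\in B$. Choose a chart in $B$, with center $x_0$.

*Step 1.* In the chart, (5) says that both vectors $\pm(A-\Gamma_x)e$ lie in the tangent cone of the arc $U(x)$, for every $e\in\mathbb R^n$. Equivalently,

$$A(x,\Gamma(x,y))=\Gamma_x+\Gamma_y\,b(x,y),\qquad b(x,\pm1)=0,$$

where $b$ is a row vector, here smooth. On a smaller ball, replace $\Gamma(x,y)$ by $\Gamma\big(x,\,y+b(x_0,y)(x-x_0)\big)$. This reparametrizes the same arcs, and the new coefficient satisfies $b(x_0,\cdot)=0$.

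Multiply $b$ by a smooth function of $x$ which equals $0$ for $|x-x_0|\le\rho$, equals $1$ for $|x-x_0|\ge2\rho$, and has gradient $O(1/\rho)$. The field remains tangent. Its change on the graph has supremum $O(\rho)$ and Lipschitz constant $O(1)$. By (H), after an arbitrarily small change of the admissible pair we may assume that $A=\Gamma_x$ on the graph over a neighborhood of $x_0$.

*Step 2.* Perform the insertion (7), with $B'$ inside this neighborhood. On $\operatorname{gph}U_j$ define

$$A_j\big(x,\Psi(x,y,z)\big)=\Gamma_x(x,y)+\Psi_{(y,z)}(x,y,z)\,a_j(x,y,z)\quad\text{for }x\in B',$$

and $A_j=A$ elsewhere. By the chain rule and property 3, $A_j$ is tangent to $U_j$. By property 4, every ball contains a chart.

The embedding $(x,y,z)\mapsto(x,\Psi)$ is bi-Lipschitz, so properties 1–3 show that (H) applies to $A_j-A$. We obtain admissible pairs $(U_j,A_j)\to(U,A)$, and Lemma 3 proves the claim.

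By Baire's theorem and Lemma 1, pairs with irreducible $U$ are dense in $\mathcal X$. Take one close to $(I,0)$. ∎

If the field $A$ is not required, irreducibility is the typical behavior.

**Theorem 2** *Let $n,m\ge2$, and let $\mathcal L$ be the space of 1-Lipschitz maps $\mathbb R^n\to\mathcal K$ with locally uniform convergence. The irreducible maps all of whose values have positive diameter form a residual subset of $\mathcal L$. For each of them, every point of the system $(x,u)\in\operatorname{gph}U$ is regular and none is localizable.*

*Proof.* The space $\mathcal L$ is completely metrizable. Positivity of the diameter on a given compact set of $x$ is an open condition. It is also dense, since one may add a small closed ball to all values. By (F1) and Lemma 1, it remains to prove that $\mathcal O(B,D)$ is dense in $\mathcal L$.

Let $U\in\mathcal L$, let $x_0$ be the center of $B$, and put $Z=U(x_0)$. We may assume that $Z$ meets $D'$. For small $\rho$, let $\Pi$ be the projection onto the ball $|x-x_0|\le2\rho$. The map $x\mapsto U(x_0+x-\Pi x)$ lies in $\mathcal L$, equals $Z$ on that ball, and is within $2\rho$ of $U$.

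The open $\rho/2$-neighborhood of $Z$ is connected. As $m\ge2$, it contains a smooth embedded arc through any prescribed finite subset. So there is such an arc $J$ which meets $D'$ and satisfies $d_H(J,Z)\le\rho/2$. For $\lambda\in[0,1]$ put

$$Z_\lambda=\bigcup\{[a,\,a+\lambda(b-a)]:\ a\in Z,\ b\in J,\ |a-b|\le\rho/2\},$$

and define $J_\lambda$ with the roles of $Z$ and $J$ exchanged. These continua are $\rho/2$-Lipschitz in $\lambda$, with $Z_0=Z$, $J_0=J$ and $Z_1=J_1$.

Run through the resulting path from $Z$ to $J$ as $|x-x_0|$ decreases from $2\rho$ to $\rho$, and keep the value $J$ inside. This gives a map in $\mathcal L$ within $3\rho$ of $U$. Apply (7) in the inner ball, with $\Gamma$ independent of $x$. By property 1, the new maps lie in $\mathcal L$ for large $j$, and Lemma 3 finishes the proof. ∎

The next result shows that the dimensions in Theorem 1 are minimal and that the field $A$ cannot be Lipschitz.

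**Theorem 3** *Let $C$ be any closed set and let $u_0\in U(x_0)$ be regular. Put $k=\operatorname{rank}R_u(x_0,u_0)$ and $q=r-k$.*

*(a) The point $(x_0,u_0)$ is localizable if $n=1$, or $q\le1$, or $k=0$, or if (3) holds near this point with a Lipschitz field $A$. The Lipschitz constant of the submap can be taken independent of $\delta$.*

*(b) If $k=1$, localizable points are dense in $\operatorname{gph}U$ near $(x_0,u_0)$.*

*(c) For any $n\ge2$, $q\ge2$ and $m\ge k\ge1$, there is a system with linear $R$ and these dimensions whose feasible points are all regular, and one of them is not localizable. If $k\ge2$, it can be chosen so that none is localizable.*

*Proof.* (a) It suffices to find, through every point of $\operatorname{gph}U$ near $(x_0,u_0)$, an $L$-Lipschitz selection on a neighborhood of $x_0$, with $L$ and the neighborhood fixed. Indeed, take the selections through points with $|x-x_0|<\rho$ and $|u-u_0|<\rho$, and let $G(x)$ be the closure of the set of their values at $x$. For $|x-x_0|<\rho$, this is an $L$-Lipschitz submap with values within $(1+2L)\rho$ of $u_0$. It agrees with $U$ near $(x_0,u_0)$.

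If $k=0$, regularity gives $N_C(R(x_0,u_0))=\{0\}$. Hence $R(x_0,u_0)\in\operatorname{int}C$, and constant selections suffice.

If $n=1$, we use the argument of Hermes [3]. Start from the given point and move both ways along a fine grid, choosing successive values by the Aubin inequality. On a sufficiently short fixed interval, these values stay where the inequality applies. By the Arzelà–Ascoli theorem, a subsequence of the polygonal lines converges to the required selection.

If (3) holds with $A$ Lipschitz, each vector field $(e,Ae)$ is Lipschitz and orthogonal to all normals to the graph. By the invariance theorem [4, Chapter 4], the flow of such a field locally preserves the graph. Start at $(\bar x,\bar u)$ and flow for unit time with $e=x-\bar x$. This defines a selection through $(\bar x,\bar u)$, uniformly Lipschitz by Gronwall's inequality.

For the remaining case, write $R=(R_1,R_2)$ according to $\mathbb R^r=E^\perp\oplus E$, where $E=\operatorname{im}R_u(x_0,u_0)$. Regard $C$ as the graph of a map $F$ from $E^\perp$ to $E$. By regularity and (F1), $F$ has the Aubin property at $R(x_0,u_0)$.

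Replace $u$ by the local coordinates $(y,w)$, where $y=R_2(x,u)$ and $w$ is the projection of $u$ onto $\ker R_u(x_0,u_0)$. This $C^1$ change preserves localizability. The constraint becomes

$$y\in F(z(x,y,w)),\qquad\text{where } z=R_1\ \text{ and }\ z_y(x_0,y_0,w_0)=0. \tag{8}$$

Let $q\le1$, and let $(\bar x,\bar y,\bar w)$ be a nearby solution of (8). By the case of one variable, or trivially if $q=0$, the map $F$ has an $L$-Lipschitz selection $\sigma$ through $(z(\bar x,\bar y,\bar w),\bar y)$ on a fixed neighborhood. Near the base point $L|z_y|\le1/2$. So, for $x$ and $(\bar x,\bar y,\bar w)$ close enough to the base values, $y\mapsto\sigma(z(x,y,\bar w))$ is a contraction of a fixed closed ball about $y_0$. Its fixed point $y(x)$ is uniformly Lipschitz and satisfies $y(\bar x)=\bar y$. The required selection is $(y(x),\bar w)$.

(b) Now $y$ in (8) is scalar. Let $V(x,w)$ be the local solution set for $y$. By (F2), $V$ has the Aubin property at all points of its graph near the base point. A localization of $V$ gives one of $U$, by letting $w$ range over a small closed ball.

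Take any small open box meeting $\operatorname{gph}V$. If the graph has an interior point in the box, that point is localizable. Otherwise, for each rational interval in the $y$-range of the box, the parameters for which $V$ contains that interval form a closed nowhere dense set. Also, $V$ meets the box over an open set of parameters.

By Baire's theorem, some fiber $V(x,w)$ therefore meets the box, at a point $y$, and contains no interval there. Choose $y_-<y<y_+$ arbitrarily close to $y$ and outside this fiber. By (F3), the map $V\cap[y_-,y_+]$ is a Lipschitz localization.

(c) For $k\ge2$, let $U_0$ be the map from Theorem 1 with state space $\mathbb R^2$ and control space $\mathbb R^k$. For $k=1$, define it on the disjoint plane annuli $\big||x|-2^{-i}\big|<2^{-i-2}$, $i\ge1$, by

$$U_0(x)=\Big\{u:\ \operatorname{dist}\Big(2^iu-\frac{\vartheta}{2\pi},\,\mathbb Z\Big)\le2^{i+2}\big||x|-2^{-i}\big|\Big\},$$

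where $\vartheta$ is the polar angle, and put $U_0=\mathbb R$ elsewhere. The formula gives $\mathbb R$ near the edges of each annulus. The map has closed values and is $5$-Lipschitz, so all its points are regular.

This map has no continuous submap $G$ near $0$. Otherwise $2\pi\,2^i\max G(x)$ would be a continuous branch of $\vartheta$ on the circle $|x|=2^{-i}$ for large $i$.

In both cases, take $R=(x_1,x_2,u_1,\dots,u_k,0,\dots,0)$ and $C=\operatorname{gph}U_0\times\mathbb R^{q-2}$. All feasible points are regular. Given a localization, freeze $x_3,\dots,x_n$ and project onto $\mathbb R^k$. This yields a continuous submap of $U_0$ of diameter at most $2\delta$. For $k=1$, this is impossible at $x_0=0$. For $k\ge2$ and small $\delta$, it is impossible everywhere. ∎

**Note 1** *For $r\le2$, every regular point is localizable. For $r=3$, every regular point is a limit of localizable points, but need not be one. For $r\ge4$, a regular system may have no localizable points.*

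Finally, we determine the sets $C$ for which the balls of Definition 2 always work.

**Theorem 4** *For a closed set $C\subset\mathbb R^r$, the following are equivalent.*

*(i) For every $C^1$ map $R$, every regular point is proper.*

*(ii) For every invertible matrix $M$, every feasible point of the system $Mu\in C$ is proper.*

*(iii) For every $z_0\in C$ and $\theta>0$, all $z\in C$ near $z_0$ satisfy*

$$\langle y,z_0-z\rangle\le\theta\,|y|\,|z_0-z|\qquad\forall\,y\in N_C(z). \tag{9}$$

*In this case, a point with modulus of surjection at least $\varepsilon$ satisfies (2) for any positive $\gamma<\min(\varepsilon,1)$ and a suitable $\alpha$.*

*Proof.* Clearly (i) implies (ii).

Assume (iii), and suppose that (2) fails for such a $\gamma$ along feasible points $u_i\to u_0$, $u_i\ne u_0$. Normalize so that $|y_i|^2+\mu_i^2=1$, and pass to limits $y,\mu,e$. Then $y\in N_C(R(x,u_0))$. Apply (9) with $z=R(x,u_i)$ and divide by $|u_i-u_0|$. In the limit we get $\langle R_u^*y,e\rangle\ge0$. Therefore

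$$\gamma^2\ge|R_u^*y+\mu e|^2\ge\varepsilon^2|y|^2+\mu^2>\gamma^2,$$

a contradiction. This proves (i) and the last assertion.

If (iii) fails, there are points $z_i\to z_0$ in $C$ and unit normals $y_i\in N_C(z_i)$ with

$$y_i\to y,\qquad \frac{z_0-z_i}{|z_0-z_i|}\to v,\qquad\langle y,v\rangle>0.$$

The symmetric matrix $\mathrm{Id}-yy^*+vv^*/\langle y,v\rangle$ is positive definite and sends $y$ to $v$. Let $M$ be its positive square root, so that $M^{-1}v=My$. For $u_i=M^{-1}z_i$ and $u_0=M^{-1}z_0$, we get $e_i\to-My/|My|$. Thus $M^*y_i+|My|e_i\to0$, and $u_0$ is not proper. So (ii) fails. ∎

## 3. Concluding remarks

1. Corollary 1 shows that the reduction used in [1] cannot be extended to all closed sets by any choice of subsystem. It does not contradict the maximum principle. Necessary conditions can be derived directly from Aubin-type estimates in a tube around the process, see [5, 6, 7]. Our result says that such hypotheses cannot in general be reduced to the Lipschitz case by discarding controls.

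2. The closest positive results are the truncation theorem for convex-valued maps with the Aubin property [8, Section 3E] and the verification of properness in [1] for convex, semi-algebraic and Whitney stratified sets. Theorems 3(a) and 4 need none of these structures. They concern a fixed time, and measurable dependence on $t$ is not treated here.

3. Continuous and Lipschitz maps without continuous selections are classical, see [3, 9]. That property is much weaker than irreducibility. For example, the Lipschitz map $x\mapsto\{u\in\mathbb C:u^2=|x|x\}$, $x\in\mathbb C$, has no continuous selection near $0$, but all its points are localizable. We know of no earlier example of an irreducible Lipschitz map with nondegenerate values.

4. The nearest topological relative of Theorem 1 is Knaster's irreducible continuum with a continuous decomposition into nondegenerate layers [10]. It may be viewed as a continuous continuum-valued map of one variable, a case in which Theorem 3(a) excludes Lipschitz examples. Repeated folding of arcs and category arguments are standard in continuum theory, see [11]. The oscillating term in $\tau_0$ is a corrugation of the kind used in convex integration.

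5. Inequality (9) is the $(\varepsilon,\delta)$-subregularity of Hesse and Luke [12], taken relative to the point $z_0$. It is also a one-sided form of the semismooth\* property of Gfrerer and Outrata [13]. Hence, by Theorem 4, regularity implies properness whenever $C$ is semismooth\* at all its points.
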